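# On the Universal Optimality of Noisy Sufficient Statistics for Private Bayesian Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding Laplace noise to sufficient statistics lets an analyst pay for privacy once and then use any prior (Foulds et al., 2016). A mechanism tailored to one prior might be far more accurate, and exact optimality for all priors is known to fail beyond a single count. We determine the price of paying once. If $\cosh(\beta/2)>e^{\epsilon}$, then every $\epsilon$-differentially private estimator of a vector of counts is matched in expected L1 error, on every dataset, by a post-processing of the discrete Laplace mechanism with budget $\beta$. The match is up to a factor that is independent of the dimension and tends to one as $\beta$ grows. If $\cosh(\beta/2)<e^{\epsilon}$, no $\beta$-differentially private mechanism of any kind has this property. We also prove an optimality result for Gaussian noise. Finally, we show that for recovering the latent states of a time series with many records per timestep, under an arbitrary prior, the price is asymptotically a factor of exactly two in $\epsilon$.

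## 1 INTRODUCTION

Bayesian models of sensitive data often involve a great many statistics, such as a table of event counts for each region and month. The prior is what makes these tables informative, since it can express sparsity, persistence over time, or shared latent structure.

A private analysis can use the prior in two ways. It can build the prior into the mechanism, as *one posterior sample* (OPS) does (Dimitrakakis et al., 2014; Wang et al., 2015). Or it can publish the sufficient statistics with independent Laplace noise and apply the prior afterwards (Foulds et al., 2016; Zhang et al., 2016).

Foulds et al. showed that the second approach is asymptotically efficient in a fixed exponential family, where the noise eventually becomes negligible. Their main application lies outside that theory. It is a hidden Markov model (HMM) with new noisy statistics and a new latent state at every timestep. There, a mechanism that knows the prior can pool evidence across timesteps before it randomizes, and its advantage could grow with the length of the series. They found that Laplace noise beat OPS with many records per timestep, while OPS was competitive with few.

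This paper compares noisy sufficient statistics with *all* private mechanisms, for all priors and in all dimensions. We make four contributions.

- We prove that the Laplace mechanism with budget $\beta>2\operatorname{arccosh}(e^\epsilon)$ can be post-processed to match any $\epsilon$-private estimator of a count vector, dataset by dataset, up to a dimension-free factor.
- We prove that no mechanism can do this below that threshold.
- We extend the positive result to Gaussian noise on continuous statistics.
- We identify the sharp budget factor, two, for latent state recovery with many records per timestep. With few records, no constant factor suffices.

## 2 BACKGROUND

This section fixes definitions and reviews earlier work. New results start in Section 3. All logarithms are natural.

### 2.1 DIFFERENTIAL PRIVACY

Let the data be a vector of counts $s\in\mathcal S=\{0,\dots,N\}^d$. Two vectors are neighbors if they differ by one in a single count. This covers adding a record to a histogram, and also changing one binary record. A mechanism $\mathcal M$ is $\epsilon$-differentially private, or $\epsilon$-DP (Dwork et al., 2006), exactly when
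$$Pr(\mathcal M(s)\in E)\le e^{\epsilon\|s-s'\|_1}Pr(\mathcal M(s')\in E)\tag{1}$$
for all $s,s'$ and all events $E$. A *decoder* is a randomized function of a mechanism's output. Applying one has no privacy cost.

#### 2.1.1 The Laplace Mechanism

The discrete Laplace (or geometric) mechanism releases $Y=s+\xi$, where the coordinates of $\xi$ are independent and
$$Pr(\xi_i=k)=\tanh(\beta/2)\,e^{-\beta|k|},\qquad k\in\mathbb Z .$$
It is $\beta$-DP.

#### 2.1.2 The Gaussian Mechanism

For a statistic in a convex subset of $\mathbb R^d$, let neighbors be points at Euclidean distance at most one. A mechanism is $\rho$-zCDP if its output laws at neighbors have Rényi divergence at most $\rho\alpha$ at every order $\alpha>1$. Adding $\mathcal N(0,I/(2\rho))$ noise is $\rho$-zCDP. For inputs joined by $k$ neighboring steps, any $\rho$-zCDP mechanism has divergence at most $k^2\rho\alpha$ (Bun and Steinke, 2016). Hence
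$$KL(\mathcal M(s)\,\|\,\mathcal M(s'))\le\rho\,(\|s-s'\|_2+1)^2.\tag{2}$$

### 2.2 OPTIMALITY AND BAYESIAN INFERENCE

The closest earlier result is due to Ghosh et al. (2009). For a *single* count, the discrete Laplace mechanism followed by a suitable decoder is optimal for every prior and every loss that is monotone in the absolute error. Gupte and Sundararajan (2010) give a minimax version, and Fernandes et al. (2021) treat one continuous query. Brenner and Nissim (2010) show that no mechanism has this exact property for histograms or for two or more counts.

Standard optimality results in high dimensions concern worst-case error (Hardt and Talwar, 2010) or unbiased mechanisms (Nikolov and Tang, 2024). Neither kind limits how much a biased mechanism can gain on the datasets that a prior favors.

Posterior inference that accounts for the privacy noise was developed by Williams and McSherry (2010) and Bernstein and Sheldon (2018). More recently, Asiaee and Pal (2026) analyze noisy sufficient statistics in regular exponential families, and Chen et al. (2026) design private estimators for particular Bayesian problems. We know of no earlier dimension-free comparison of one release with all private estimators on all datasets.

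**Definition 1.** A mechanism $\mathcal W$ on $\mathcal S$ is *$C$-competitive at level $\epsilon$* if, for every $\epsilon$-DP mechanism $\mathcal M$ with values in $\mathbb R^d$, some decoder $\hat S$ of $\mathcal W(s)$ satisfies
$$E\|\hat S-s\|_1\le C\,E\|\mathcal M(s)-s\|_1\quad\text{for every }s\in\mathcal S .$$

The decoder may depend on $\mathcal M$, but the release $\mathcal W$ may not.

## 3 PRIVACY FOR COUNT STATISTICS: TAILORED VS LAPLACE

Table 1 summarizes the results.

| Target | Noise | Sufficient budget | Error factor | Best possible threshold? |
|---|---|---|---|---|
| Counts, L1 error | Laplace | $\cosh(\beta/2)>e^\epsilon$ | $\dfrac{\beta}{2\log\cosh(\beta/2)-2\epsilon}$ | Yes |
| Vector statistic, RMS error | Gaussian | $g^2\rho$, $g>2$ | $\sqrt{g/(g-2)}$ | Not determined |
| Latent states, many records | Laplace | $c\epsilon$, $c>2$ | $c/(c-2)+o(1)$ | Yes |

*Table 1: One noisy release compared with competitors that have budget $\epsilon$ or $\rho$. Additive terms for the last two rows are given in Theorems 3 and 4.*

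### 3.1 THE DECODER

Suppose that $\mathcal M$ takes values in $\mathcal S$. Its output can then be fed back to it as a dataset, which defines a Markov chain on $\mathcal S$. Let $\pi$ be any stationary distribution of this chain. It depends on $\mathcal M$ and not on the private data.

Given the Laplace release $Y$, draw
$$Pr(\hat S=v\mid Y)\ \propto\ \pi(v)\exp\!\Big(-\frac\beta2\|Y-v\|_1\Big).\tag{3}$$
This is one posterior sample from the noisy statistics, with prior $\pi$ and with the likelihood at temperature two.

The reason it works is as follows. If $\pi$ puts substantial mass on datasets that could be confused with $s$, then by privacy those datasets pass some of their mass to the typical outputs of $\mathcal M(s)$. By stationarity, $\pi$ already contains that mass. So the prior cannot support many wrong answers without also supporting answers as good as those of $\mathcal M$.

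The analysis of tempered posteriors through Hellinger affinities goes back to Walker and Hjort (2001) and Zhang (2006). The pairwise sums in our proof appear in Haussler and Opper (1997), and localized priors in Catoni (2007). Beimel et al. (2013) use a private algorithm's output on a fixed dataset as a prior. The new step here is to use the stationary distribution, which makes the complexity terms cancel at every dataset at once.

### 3.2 THEORETICAL RESULTS

All proofs are in the supplementary material.

**Theorem 1.** *Suppose that $\kappa=\log\cosh(\beta/2)-\epsilon>0$. For all $N$ and $d$, every $\epsilon$-DP mechanism $\mathcal M$ with values in $\mathcal S$, and every $s\in\mathcal S$, the decoder (3) satisfies*
$$E\,e^{\kappa\|\hat S-s\|_1}\ \cdot\ E\,e^{-\frac\beta2\|\mathcal M(s)-s\|_1}\ \le\ 1.\tag{4}$$
*Consequently, the discrete Laplace mechanism is $\frac{\beta}{2\kappa}$-competitive at level $\epsilon$.*

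When $\beta>2\epsilon+\log4$, the factor is at most $\beta/(\beta-2\epsilon-\log 4)$. The raw error $E\|Y-s\|_1$ is proportional to $d$. The theorem says that whenever a private algorithm avoids that error by exploiting structure of any kind, a decoder can avoid it too.

A Bayesian analyst does not need to compute $\pi$. The coordinatewise posterior median has the smallest Bayes risk of any decoder, so averaging over the prior gives the following.

**Corollary 1.** *Let $S$ have any prior on $\mathcal S$, and let $\operatorname{med}(Y)$ be the coordinatewise median of $S$ given $Y$. If $\kappa>0$, then*
$$E\|\operatorname{med}(Y)-S\|_1\le\frac{\beta}{2\kappa}\ \inf_{\mathcal M\ \epsilon\text{-DP}}E\|\mathcal M(S)-S\|_1 .$$

**Remark 1.** Inequality (4) also controls probabilities, by Markov's inequality. If $\mathcal M(s)$ has error at most $t$ with probability at least $1/2$, then the error of $\hat S$ exceeds $(\beta t/2+x)/\kappa$ with probability at most $2e^{-x}$. If $\mathcal M$ recovers $s$ exactly with probability $1-\eta>0$, then
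$$Pr(\hat S\ne s)\le\frac{\eta}{(1-\eta)(e^\kappa-1)} .$$

**Remark 2.** When $N=1$, the decoder uses only the bits $\mathbb 1[Y_i\ge1]$, which are randomized responses. So for reconstructing binary data, such as a graph under edge privacy, a locally private release competes with every $\epsilon$-DP trusted curator.

The condition $\kappa>0$ cannot be relaxed, even by replacing the Laplace mechanism.

**Theorem 2.** *Fix $N\ge1$ and $\beta,\epsilon>0$ with $\cosh(N\beta/2)<e^{N\epsilon}$. There is $\gamma>0$ such that the following holds for all large $d$. For every $\beta$-DP mechanism $\mathcal W$ on $\{0,\dots,N\}^d$, with any output space, there are a prior on $\{0,N\}^d$ and an $\epsilon$-DP mechanism $\mathcal M$, with values in $\{0,N\}^d$, such that*
$$E\|\mathcal M(S)-S\|_1\le e^{-\gamma d},\qquad E\|\hat S-S\|_1\ge\gamma d\ \text{ for every decoder }\hat S\text{ of }\mathcal W(S).$$

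The case $N=1$ transfers to every larger box: restrict $\mathcal W$ to $\{0,1\}^d$, and let $\mathcal M$ first cap each count at one. Theorems 1 and 2 therefore show that the threshold budget for a dimension-free guarantee is exactly
$$\beta^*(\epsilon)=2\operatorname{arccosh}(e^\epsilon).$$
This is asymptotic to $\sqrt{8\epsilon}$ for small $\epsilon$, and equals $2\epsilon+\log4+o(1)$ for large $\epsilon$. Among all mechanisms, discrete Laplace noise has the smallest possible threshold.

Some loss of accuracy remains at every finite budget.

**Proposition 1.** *For all $\beta,\epsilon>0$ there is a dimension in which the discrete Laplace mechanism is not $\big(1+\frac{\epsilon}{4\beta+3\epsilon+5}\big)$-competitive at level $\epsilon$.*

Together with Theorem 1, this shows that its best dimension-free factor is $1+\Theta(\epsilon/\beta)$ for $\epsilon\ge1$ and $\beta\ge4\epsilon$.

## 4 CONTINUOUS STATISTICS

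The same method applies to vector-valued statistics. Here the competitors are mechanisms that see the data only through the statistic, as OPS does in an exponential family. A constant multiple of their budget suffices at every privacy level.

**Theorem 3.** *Let $\mathcal S\subseteq\mathbb R^d$ be convex, and let $\mathcal M$ be $\rho$-zCDP on $\mathcal S$ with finitely many possible outputs, all in $\mathcal S$. For every $g>2$, the Gaussian mechanism with budget $g^2\rho$ has a decoder such that, for all $s\in\mathcal S$,*
$$\big(E\|\hat S-s\|_2^2\big)^{1/2}\le\sqrt{\frac g{g-2}}\,\big(E\|\mathcal M(s)-s\|_2^2\big)^{1/2}+\frac{1+\sqrt{g-1}}{g-2}.$$

The additive term is a constant multiple of one record's contribution, whatever $d$ and $\rho$ are. The bound does not depend on the number of outputs. For compact $\mathcal S$, any estimator can be projected onto $\mathcal S$ and rounded to a finite set with an arbitrarily small increase in error.

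## 5 CASE STUDY: THE LATENT STATES OF A TIME SERIES

We return to the kind of model that Foulds et al. fitted to the Wikileaks war logs. There are $T$ timesteps, with latent states $z\in\{1,\dots,K\}^T$. Timestep $t$ has a public number $N_t\ge N$ of records, and $n=\sum_tN_t$. Given $z$ and an emission table $\theta$, the records are independent, and those at time $t$ have distribution $P^\theta_{z_t}$ on $J$ categories.

Neighboring datasets differ by replacing one record. Adding Laplace noise with parameter $\beta$, discrete or continuous, to all $TJ$ counts is then $\epsilon_L$-DP with $\epsilon_L=2\beta$.

We assume that the emissions are known roughly. There are public distributions $P_1,\dots,P_K$ with pairwise total variation distance at least $\Delta>0$. The unknown $\theta$ can be any table with $TV(P_k^\theta,P_k)\le\zeta$ for all $k$. The loss is
$$L(z,z')=\sum_tN_t\,TV(P_{z_t},P_{z'_t}).$$
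For two states and equal $N_t$, this is proportional to the number of wrong state assignments.

**Theorem 4.** *Let $0<\lambda<\beta$, and suppose that*
$$\kappa'=\lambda-(e^\epsilon-1)\Big(1+\frac{2\zeta}\Delta\Big)-\frac1\Delta\Big(2\lambda\zeta+\frac{\lambda^2}2+\frac JN\log\frac{2\beta}{\beta-\lambda}\Big)>0 .$$
*Put $u=0$ if $\zeta=0$, and $u=KJ\log(Jn)+e^\epsilon-1$ otherwise. For every $\epsilon$-DP mechanism $\mathcal M$ from the raw records to state sequences, the noisy counts have a decoder $\hat Z$ such that, for all $z$ and $\theta$,*
$$E\,L(z,\hat Z)\le\frac{\lambda\,E\,L(z,\mathcal M)+u}{\kappa'} .$$

The bound simplifies when there are many records per timestep and privacy, rather than sampling noise, limits the separation between states.

**Corollary 2.** *Fix $c>2$ and set $\epsilon_L=c\epsilon$. Suppose that $\epsilon/\Delta$, $\zeta/\Delta$ and $J/(N\epsilon\Delta)$ tend to zero. Uniformly over $T$, $K$ and all priors on $(\theta,Z)$, the Bayes decoder of the noisy counts satisfies*
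$$E\,L(Z,\hat Z)\le(1+o(1))\Big(\frac c{c-2}\ \inf_{\mathcal M\ \epsilon\text{-DP}}E\,L(Z,\mathcal M)+\frac{2u}{(c-2)\epsilon}\Big).$$

No Markov, mixing or stationarity assumption is made on the prior. For an HMM with known parameters, the Bayes decoder is obtained from the forward–backward algorithm, with each emission law convolved with the noise. This differs from treating the noisy counts as exact, for which we claim no guarantee.

Theorem 2 supplies the converse. Take $N_t=N$ and two states that emit only zeros and only ones, respectively. Then $L$ is the L1 error in the counts of ones. A private mechanism on records gives one on counts, with the same budget, by listing the ones first at each timestep. Since $\cosh x<\min(e^x,e^{x^2/2})$ for $x>0$, no prior-independent release can match all $\epsilon$-DP mechanisms within a factor independent of $T$ when
$$\epsilon_L\le\max\Big(2,\ \sqrt{\tfrac{8}{N\epsilon}}\Big)\,\epsilon .$$
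So the constant two in Corollary 2 is sharp, and the required budget factor diverges as $N\epsilon\to0$. This agrees qualitatively with the contrast Foulds et al. observed between their Iraq and Afghanistan data, although their experiment is not in our asymptotic regime.

## 6 CONCLUSION

We have determined how much extra budget a single release needs in order to compete with every tailored private estimator of a count vector. The answer is independent of the dimension, and the Laplace mechanism attains it. For latent state recovery with many records per timestep, the extra budget is a factor of two.

The count results concern pure privacy and total L1 error. The proof of Proposition 1 shows that the guarantee fails for losses that ignore some of the counts. They are also statistical results, and decoding under an arbitrary prior may be expensive. We have not settled the boundary case $\beta=\beta^*(\epsilon)$, or the exact factor above it. A further question is computational: when does an efficient private estimator have an efficient decoder that matches it?

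---

# Supplementary Material

## A PROOFS OF THE POSITIVE RESULTS

### A.1 THE DECODING LEMMA

Theorems 1, 3 and 4 all follow from one lemma.

**Lemma 1.** *Let $\mathcal O$ be a finite subset of a set $\mathcal Z$, and let $M_z$ be a distribution on $\mathcal O$ for each $z\in\mathcal Z$. Let $\pi$ be a distribution on $\mathcal O$ such that, for some $u\ge0$,*
$$\pi(o)\ge e^{-u}\sum_{v\in\mathcal O}\pi(v)M_v(o)\quad\text{for all }o\in\mathcal O.\tag{5}$$
*Fix $z\in\mathcal Z$, a random variable $Y$ and a positive function $G$. Put $R(v)=G(Y,v)/G(Y,z)$, and draw $\hat Z$ with $Pr(\hat Z=v\mid Y)\propto\pi(v)G(Y,v)$. Let $a,b,\ell$ be real functions on $\mathcal O$, with $E\,R(v)\le e^{-b(v)}$ for all $v$.*

*(i) If $M_z\le e^{a(v)}M_v$ pointwise and $R(v)\ge e^{-\ell(v)}$ for all $v\in\mathcal O$, then*
$$E\,e^{b(\hat Z)-a(\hat Z)}\cdot\sum_oM_z(o)e^{-\ell(o)}\le e^u .$$

*(ii) If $KL(M_z\|M_v)\le a(v)$ and $E\log R(v)\ge-\ell(v)$ for all $v\in\mathcal O$, then*
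$$E[b(\hat Z)-a(\hat Z)]\le u+\sum_oM_z(o)\ell(o).$$

**Proof.** Let $\phi=\sum_v\pi(v)e^{-a(v)}$ and $D=\sum_v\pi(v)R(v)$. Since $Pr(\hat Z=v\mid Y)=\pi(v)R(v)/D$,
$$E\big[D\,e^{b(\hat Z)-a(\hat Z)}\big]=\sum_v\pi(v)\,E[R(v)]\,e^{b(v)-a(v)}\le\phi.\tag{6}$$

For (i), substitute $M_v\ge e^{-a(v)}M_z$ into (5) to get $\pi\ge e^{-u}\phi M_z$. Hence $D\ge e^{-u}\phi\sum_oM_z(o)e^{-\ell(o)}$. Insert this into (6) and cancel $\phi$.

For (ii), let $w(v)=\pi(v)e^{-a(v)}/\phi$, and compare the joint laws $w(v)M_z(o)$ and $\pi(v)M_v(o)$. By (5), data processing and the chain rule,
$$KL(M_z\|\pi)\le u+KL(w\|\pi)+\sum_vw(v)KL(M_z\|M_v)\le u-\log\phi .$$
Jensen's inequality gives $\log D\ge\sum_oM_z(o)\log R(o)-KL(M_z\|\pi)$. Therefore
$$E\log D\ge\log\phi-u-\sum_oM_z(o)\ell(o).$$
Jensen's inequality applied to (6) gives $E\log D+E[b(\hat Z)-a(\hat Z)]\le\log\phi$. Combining the last two inequalities proves (ii). $\square$

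Every finite Markov chain has a stationary distribution, and such a distribution satisfies (5) with $u=0$.

### A.2 PROOF OF THEOREM 1

Take $\mathcal Z=\mathcal O=\mathcal S$ and $z=s$. Let $M_v$ be the law of $\mathcal M(v)$, and let $G(y,v)=e^{-\beta\|y-v\|_1/2}$.

By (1) we may take $a(v)=\epsilon\|v-s\|_1$. By the triangle inequality we may take $\ell(v)=\frac\beta2\|v-s\|_1$.

The expectation of $R(v)$ factors over coordinates. A coordinate with $|v_i-s_i|=k$ contributes
$$\tanh(\beta/2)\sum_{y\in\mathbb Z}e^{-\beta(|y|+|y-k|)/2}=e^{-\beta k/2}\big(1+k\tanh(\beta/2)\big)\le\cosh(\beta/2)^{-k}.$$
The inequality uses $1+kx\le(1+x)^k$ and $1+\tanh(\beta/2)=e^{\beta/2}/\cosh(\beta/2)$. So we may take $b(v)=\|v-s\|_1\log\cosh(\beta/2)$, and Lemma 1(i) gives (4).

Applying Jensen's inequality to both factors in (4) gives
$$\kappa\,E\|\hat S-s\|_1\le\tfrac\beta2\,E\|\mathcal M(s)-s\|_1 .$$

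If $\mathcal M$ takes values in $\mathbb R^d$, clip each coordinate to $[0,N]$ and round it randomly, without bias, to an adjacent integer. This preserves privacy. Clipping does not increase the error. Rounding preserves the expected error, because $|x-s_i|$ is affine between consecutive integers. $\square$

### A.3 PROOF OF THEOREM 3

Let $\mathcal O$ be the set of outputs of $\mathcal M$, and let $\pi$ be stationary for $\mathcal M$ restricted to $\mathcal O$. The release is $Y=s+\xi$ with $\xi\sim\mathcal N(0,I/(2g^2\rho))$. Take $G(y,v)=e^{-g\rho\|y-v\|_2^2}$.

Then $\log R(v)$ is normal with mean $-g\rho\|v-s\|_2^2$ and variance $2\rho\|v-s\|_2^2$. Using (2), Lemma 1(ii) applies with
$$\ell(v)=g\rho\|v-s\|_2^2,\qquad b(v)=(g-1)\rho\|v-s\|_2^2,\qquad a(v)=\rho(\|v-s\|_2+1)^2 .$$

Let $A$ and $A_M$ be the root mean squared errors of $\hat S$ and $\mathcal M(s)$. Since $E\|\hat S-s\|_2\le A$, the lemma gives $(g-2)A^2-2A-1\le gA_M^2$. Therefore
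$$A\le\frac{1+\sqrt{g-1+g(g-2)A_M^2}}{g-2}.$$
The claim follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$. $\square$

### A.4 PROOFS OF THEOREM 4 AND COROLLARY 2

Write $\bar\epsilon=e^\epsilon-1$. Let $M^\theta_z$ be the output law of $\mathcal M$ when the records are drawn under $(\theta,z)$.

*The competitor.* If $f\ge0$ and $\max f\le e^\epsilon\min f$, then
$$E_Pf\le E_{P'}f+TV(P,P')(\max f-\min f)\le e^{\bar\epsilon\,TV(P,P')}E_{P'}f.\tag{7}$$
The probability of a given output is such a function of any one record, after averaging over the other records. Apply (7) one record at a time. Since $TV(P^\theta_j,P^\theta_k)\le(1+2\zeta/\Delta)TV(P_j,P_k)$, we obtain
$$M_z^\theta\le e^{a(v)}M_v^\theta,\qquad a(v)=\bar\epsilon\,(1+2\zeta/\Delta)\,L(z,v).$$

*The prior.* If $\zeta=0$ there is only one table, and we let $\pi$ be stationary for its kernel.

Otherwise, divide $[0,1]^{KJ}$ into $(Jn)^{KJ}$ cubes of side $1/(Jn)$. Choose one admissible table from each cube that contains any. Let $\pi$ be stationary for the average of the kernels of the chosen tables.

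Every admissible $\theta$ has a chosen table $\theta_0$ whose rows are within total variation $1/n$ of its own. By (7), $M^\theta_v\le e^{\bar\epsilon}M_v^{\theta_0}$ for all $v$. Hence the same $\pi$ satisfies (5) for every $M^\theta$, with the stated $u$.

*The weights.* Let $Y_t$ be the noisy count vector at time $t$, and set
$$G(y,v)=\exp\Big(-\frac\lambda2\sum_t\|y_t-N_tP_{v_t}\|_1\Big).$$
The triangle inequality gives $R(v)\ge e^{-\lambda L(z,v)}$.

The ratio $R(v)$ is a product of independent factors, one per timestep, and the factor is one when $v_t=z_t$. Otherwise put $\tau=TV(P_{z_t},P_{v_t})\ge\Delta$. By the triangle inequality again, the factor is at most
$$\exp\big(-\lambda N_t\tau+\lambda\|Y_t-N_tP_{z_t}\|_1\big).$$

Split $Y_t-N_tP_{z_t}$ into a bias, a centered multinomial vector and the Laplace noise.

- The bias has L1 norm at most $2N_t\zeta$.
- The centered multinomial vector $V$ satisfies $Ee^{\lambda\|V\|_1}\le\sum_{\sigma\in\{\pm1\}^J}Ee^{\lambda\sigma^\intercal V}\le2^Je^{N_t\lambda^2/2}$, by Hoeffding's lemma.
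- Each noise coordinate satisfies $Ee^{\lambda|\xi|}\le\beta/(\beta-\lambda)$. This is an equality for continuous noise. For discrete noise the expectation is $\tanh(\beta/2)/\tanh((\beta-\lambda)/2)$, and the bound follows from concavity of $\tanh$ on $[0,\infty)$.

So the logarithm of the expected factor is at most
$$-\lambda N_t\tau+2\lambda N_t\zeta+\frac{N_t\lambda^2}2+J\log\frac{2\beta}{\beta-\lambda}.$$
Since $\tau\ge\Delta$ and $N_t\ge N$, summing over timesteps shows that we may take $b(v)=a(v)+\kappa'L(z,v)$. Lemma 1(i), with $\ell(v)=\lambda L(z,v)$, and Jensen's inequality prove Theorem 4.

For Corollary 2, put $\eta=J/(N\epsilon\Delta)$ and $\lambda=(1-\eta)\beta$, where $\beta=c\epsilon/2$. Then $\epsilon\to0$, and the term of $\kappa'$ involving $J$ equals $\epsilon\eta\log(2/\eta)=o(\epsilon)$. Hence $\lambda/\epsilon\to c/2$ and $\kappa'/\epsilon\to c/2-1$. Average the bound of Theorem 4 over the prior. The Bayes decoder does at least as well. $\square$

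## B PROOFS OF THE NEGATIVE RESULTS

### B.1 PROOF OF THEOREM 2

The hard prior is uniform on a translate of an error-correcting code. The random coding step is classical (Gallager, 1968). The last step uses the unpredictability of bits given a private output (McGregor et al., 2010) and the reduction to randomized response of Kairouz et al. (2015). We give all the arguments in full.

Put $Q=1/\cosh(N\beta/2)$. Choose $0<\epsilon_1<\epsilon_2<\epsilon$ with $Q>e^{-N\epsilon_1}$. Then choose an even integer $r$ so large that
$$\frac{Q^r\log2}{r+1}\ge4\omega,\qquad\text{where }\omega=e^{-\epsilon_1Nr}.\tag{8}$$
In this proof, $n=\lfloor d/r\rfloor$. Leftover counts are fixed at zero under the prior and ignored by $\mathcal M$, so we may assume that $d=nr$. Divide the coordinates into $n$ blocks of length $r$.

**Step 1: The code.** Let $m=\lceil2n\omega/\log2\rceil$. A uniformly random $m\times n$ binary matrix annihilates each nonzero vector of $\mathbb F_2^n$ with probability $2^{-m}$. So some such matrix $A$ has a kernel $\mathcal C$ with
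$$\sum_{c\in\mathcal C\setminus\{0\}}\omega^{|c|}\le2^{-m}(1+\omega)^n\le e^{-n\omega},\tag{9}$$
where $|c|$ is the Hamming weight.

Let $s_c\in\{0,N\}^d$ equal $Nc_j$ throughout block $j$. By (9) and linearity, distinct codewords $s_c$ are at L1 distance at least $2R_0$, where $R_0=n\omega/(2\epsilon_1)$.

We claim that
$$\sum_{c\in\mathcal C}e^{-\epsilon_1\|x-s_c\|_1}\le2\quad\text{for every }x\in\{0,\dots,N\}^d.\tag{10}$$
Let $t_j\in[0,1]$ be the sum of block $j$ of $x$, divided by $Nr$. This block contributes a factor $\omega^{t_j}$ if $c_j=0$, and a factor $\omega^{1-t_j}$ if $c_j=1$. Let $V_j\sim\text{Bernoulli}(t_j)$ be independent. Convexity of $t\mapsto\omega^t$ gives
$$e^{-\epsilon_1\|x-s_c\|_1}\le E\,\omega^{|V+c|},$$
with addition modulo two.

For any $v\in\mathbb F_2^n$, Fourier expansion gives
$$\sum_{c\in\mathcal C}\omega^{|v+c|}=\frac{|\mathcal C|}{2^n}\sum_{w\in\mathcal C^\perp}(-1)^{w\cdot v}(1+\omega)^{n-|w|}(1-\omega)^{|w|}.$$
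The right side is largest at $v=0$, where it is at most $2$ by (9). This proves (10).

**Step 2: A tailored mechanism recovers codewords.** Put $k=(\epsilon_2-\epsilon_1)R_0/(3\epsilon_2)$ and $\eta=e^{-\epsilon_2k}$. Note that $\eta$ is exponentially small in $d$.

Let $F(t)$ be the probability that a continuous Laplace variable of scale $1/\epsilon_2$ exceeds $t-k$. Both $\log F$ and $\log(1-F)$ are $\epsilon_2$-Lipschitz. For $t\ge0$,
$$F(t)\le e^{-\epsilon_2(t-k)},\qquad1-F(t)\ge1-F(0)=\eta/2 .$$

On input $x$, let $\mathcal M$ output each $s_c$ with probability $F(\|x-s_c\|_1)$, and a failure symbol $\bot$ with the remaining probability. We check that this is a valid distribution and that it is private.

Let $\delta(x)$ be the distance from $x$ to a nearest codeword. Every other codeword is at distance at least $R_0$ from $x$. By (10), their total probability is at most
$$2e^{\epsilon_2k-(\epsilon_2-\epsilon_1)R_0}=2\eta^2\le4\eta\,\big(1-F(\delta(x))\big).$$
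Therefore
$$(1-4\eta)\big(1-F(\delta(x))\big)\le Pr(\mathcal M(x)=\bot)\le1-F(\delta(x)),$$
and this probability is positive for large $d$.

Between neighboring inputs, the log probability of each $s_c$ changes by at most $\epsilon_2$. Since $\delta$ is 1-Lipschitz, that of $\bot$ changes by at most $\epsilon_2-\log(1-4\eta)$. So $\mathcal M$ is $\epsilon$-DP for large $d$.

Finally, post-process $\bot$ to the zero vector. On a codeword, $\mathcal M$ errs with probability at most $\eta/2$, so its expected error is at most $Nd\eta/2$.

Reflecting any set of coordinates by $x_i\mapsto N-x_i$ is an isometry of the box. Hence every reflected copy of the code has such a mechanism too.

**Step 3: The mechanism $\mathcal W$ fails on some reflected copy.** Let $X$ be uniform on $\{0,1\}^d$, and put $S=NX$ and $Y=\mathcal W(S)$. Write $X_j$ for block $j$ and $B_j$ for its first bit. Let $U_j$ be $X_j$ with $B_j$ added to every bit modulo two.

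Set $\Gamma=(U,AB)$. Conditional on any value of $\Gamma$, the vector $S$ is uniform on a reflected copy of the code. Since $AB$ has $m$ bits, the conditional entropy of $B$ satisfies
$$H(B\mid Y,\Gamma)\ge H(B\mid Y,U)-m\log2\ge\sum_{j=1}^nH(B_j\mid Y,X_{-j},U_j)-m\log2.\tag{11}$$

Condition on $(Y,X_{-j})$, and let $\mu$ be the resulting law of $X_j$. By Bayes' rule and (1), flipping one bit changes $\mu$ by a factor of at most $e^{N\beta}$, almost surely. Put $p=1/(1+e^{N\beta})$. Then each bit has conditional probability in $[p,1-p]$ given all the other bits, and hence also given only the preceding bits. The same holds for $\bar\mu$, the law of the complement of $X_j$.

Consider a randomized map from a bit to a bit, applied to inputs $\text{Bernoulli}(p)$ and $\text{Bernoulli}(1-p)$. The achievable pairs of output means form the parallelogram with vertices $(0,0)$, $(p,1-p)$, $(1,1)$ and $(1-p,p)$. This parallelogram contains $[p,1-p]^2$.

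Apply such maps bit by bit, choosing each according to the preceding outputs. This gives a single randomized map that sends $\text{Bernoulli}(p)^r$ to $\mu$ and $\text{Bernoulli}(1-p)^r$ to $\bar\mu$. Total variation distance cannot increase under this map. Counting only the strings with $r/2$ ones, we obtain
$$\sum_x\min\{\mu(x),\bar\mu(x)\}\ge\binom r{r/2}\big(p(1-p)\big)^{r/2}\ge\frac{Q^r}{r+1},$$
because $2\sqrt{p(1-p)}=Q$.

The variable $U_j$ specifies $X_j$ up to complementation, and $B_j$ says which of the two strings occurred. Binary entropy satisfies $h(t)\ge2\log2\cdot\min(t,1-t)$. By (8),
$$H(B_j\mid Y,X_{-j},U_j)\ge\log2\cdot E\sum_x\min\{\mu(x),\bar\mu(x)\}\ge4\omega .$$
Now (11) gives $H(B\mid Y,\Gamma)\ge2n\omega-\log2\ge n\omega$ for large $d$.

Take any estimate $\hat S$ based on $(Y,\Gamma)$. Estimate $B_j$ by rounding the first coordinate of block $j$ of $\hat S/N$ to the nearer of $0$ and $1$. Let $\bar e$ be the average error probability of these $n$ estimates. Fano's inequality and concavity of $h$ give $nh(\bar e)\ge n\omega$. So $\bar e\ge e_0$, where $e_0\in(0,1/2)$ solves $h(e_0)=\omega$.

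Each wrong bit costs at least $N/2$ in L1 error, so $E\|\hat S-S\|_1\ge Nne_0/2$. The estimate was allowed to depend on $\Gamma$. Hence for some value of $\Gamma$, the conditional prior has Bayes risk at least $Nne_0/2$ given $Y$.

Step 2 applies to that prior. Both bounds of the theorem follow, with $\gamma$ and the required size of $d$ depending only on $N$, $\beta$ and $\epsilon$. $\square$

### B.2 PROOF OF PROPOSITION 1

Put $q=\lceil2e^{2\beta}\rceil$ and $w=\lceil\log(4q)/\epsilon\rceil$. For each label $v\in\{1,\dots,q\}$, create one label cell and $w$ rows of $m$ cells each. Under the prior, a label $V$ is chosen uniformly. Its label cell has count one, and so does an independent uniform cell in each of its $w$ rows. All other counts are zero.

Let $\mathcal M$ choose a label $v$ with probability proportional to $e^{\epsilon n_v}$, where $n_v$ is the total count in the rows of $v$. It outputs the indicator vector of that label cell. Raising one count by one multiplies each weight, and their sum, by a factor in $[1,e^\epsilon]$. So $\mathcal M$ is $\epsilon$-DP. Its expected error is at most $w+2qe^{-\epsilon w}\le w+\frac12$.

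The Bayes risk given the Laplace release is the sum over cells of $E\min(p_i,1-p_i)$, where $p_i$ is the posterior probability that cell $i$ has count one.

Moving a count within a row changes the likelihood by a factor of at most $e^{2\beta}$. So for $m\ge q$, every row cell has $p_i\le e^{2\beta}/m\le\frac12$. The rows therefore contribute exactly $w$.

The likelihood ratio of a row containing one count against an empty row is an average of $m$ terms. Under the empty row these terms are independent and bounded, with mean one. So as $m\to\infty$, the total variation distance between the law of $(V,Y)$ and the law in which all rows contain only noise tends to zero. Under the latter law, every label cell has $p_i\le e^{2\beta}/q\le\frac12$. The label cells therefore contribute $1-o(1)$.

The ratio of the two risks is thus at least $1+\frac1{2w+1}-o(1)$. Since $q\le3e^{2\beta}$ and $2\log12<5$, we have $2w+1<(4\beta+3\epsilon+5)/\epsilon$. Taking $m$ large proves the proposition. $\square$

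If the loss counts only the label cells, the same example gives an unbounded ratio: take $w$ large first, and then $m$.
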